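# Measuring Clusters without Finding Them: Nearly Tight Query Bounds for a Faulty Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A faulty oracle reports whether two items share a cluster. Each answer is correct with probability $\frac12+\frac\delta2$ and never changes. The clustering algorithm of Peng and Zhang [COLT 2021] is told the number of clusters, and it uses vertex degrees to exploit a gap in the cluster sizes. We ask how many queries it takes to learn the number and the sizes of the clusters.

We answer this up to polylogarithmic factors. Estimating the relative size of the largest cluster within $\varepsilon$ takes $\min\{\delta^{-2}\varepsilon^{-3},\delta^{-4}\varepsilon^{-2}\}$ queries. Estimating all sizes takes $\min\{\delta^{-2}\varepsilon^{-4},\delta^{-4}\varepsilon^{-2}\}$. For small $\delta$, counting $k$ nearly balanced clusters takes $\min\{k^4/\delta^2,k^2/\delta^4\}$ queries, while deciding the true answer for a single pair takes $k^2/\delta^4$. The lower bounds hold for all adaptive algorithms, however many items are available. The main step shows that $k$ equal clusters cannot be told from independent coin flips with fewer than $\tilde\Omega(k^2/\delta^4)$ queries.

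## 1 Introduction

Clustering algorithms are often told how many clusters to look for and how balanced they are. We study the cost of this information in the model of Mazumdar and Saha [MS17].

**Model.** A set of $n$ items is partitioned into unknown clusters $V_1,V_2,\dots$. Their relative sizes $p_i=|V_i|/n$ are sorted so that $p_1\ge p_2\ge\cdots$, and the list is padded with zeros. A query to a pair of items returns a sign $\pm1$. Its mean is $\delta$ if the items share a cluster and $-\delta$ otherwise. Different pairs have independent answers, and a repeated query gets the same answer.

The *bias* $\delta\in(0,\frac12]$ is known. Algorithms may be adaptive and randomized, and must succeed with probability $2/3$. We assume that $n$ exceeds a fixed polynomial in the other parameters. None of our bounds depends on $n$.

**Motivations.** In entity resolution, the number of clusters is the number of distinct entities, and $p_1$ is the frequency of the most duplicated one. One may want these figures without resolving the database.

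They also govern the algorithm of Peng and Zhang [PZ21]. It takes the number $k$ of clusters as input, treats balanced and unbalanced instances differently, and searches for an index $h$ with a gap between $p_h$ and $p_{h+1}$. It draws on two sources of information. The first is the *degree* of an item, meaning its number of positive answers, which reflects the size of its cluster. The second is a fully queried sample, in which pieces of clusters can be found at a cost proportional to $\delta^{-4}$.

**State-of-the-art.** Recovering the whole partition needs $\Omega(n(k+\log n)/\delta^2)$ queries [MS17, XH22]. For balanced instances, Xia and Huang [XH22], improving on [PZ21], match this up to an additive $O(k^4\log^2n/\delta^4)$. Mukherjee, Peng and Zhang [MPZ23] recover large clusters among arbitrarily many small ones. These lower bounds charge for labelling each item, so they do not apply to estimating sizes.

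The closest work concerns detecting one planted set of relative size $\rho$. Rácz and Schiffer [RS20] prove that $\Omega(\rho^{-2})$ queries are needed. Huleihel, Mazumdar and Pal [HMP21] give a scan test and a degree test, which in our notation use about $\delta^{-4}\rho^{-2}$ and $\delta^{-2}\rho^{-3}$ queries. They show that the scan test is optimal when the edge densities are fixed, which here means constant $\delta$.

For weak signals, second moment arguments cover fully observed block models [BMNN16], and a fourth-power lower bound is known for non-adaptive eigenvalue estimation (see [SW24]). We know of no published tight bound for adaptive size estimation with vanishing bias. This leaves the following question.

> *How many queries does it take to measure the clusters, and can anything beat both reading degrees and clustering a sample?*

### 1.1 Our results

For the tasks below, nothing beats both by more than a polylogarithmic factor. Tildes hide powers of $\log\frac1{\varepsilon\delta}$ or $\log\frac k\delta$, and $\log$ is to base 2.

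**Theorem 1.** *Let $\varepsilon\le1/20$, and let the number of clusters be unrestricted.*

*(a) Estimating $p_1$ within $\pm\varepsilon$ takes $\tilde\Theta(\min\{\delta^{-2}\varepsilon^{-3},\ \delta^{-4}\varepsilon^{-2}\})$ queries.*

*(b) Estimating every $p_i$ within $\pm\varepsilon$ takes $\tilde\Theta(\min\{\delta^{-2}\varepsilon^{-4},\ \delta^{-4}\varepsilon^{-2}\})$ queries.*

**Theorem 2.** *Let $k\ge20$ and $\delta\le c_0/\log k$, for a small absolute constant $c_0$. Suppose that every cluster has at least $n/k$ items.*

*(a) For $\frac1{3k}\le\varepsilon\le\frac1{20}$, estimating the number of clusters within $\pm\varepsilon k$ takes $\tilde\Theta(\min\{k^2\delta^{-2}\varepsilon^{-2},\ k^2\delta^{-4}\})$ queries.*

*(b) Deciding whether two given items share a cluster takes $\tilde\Theta(k^2\delta^{-4})$ queries.*

| task | from degrees | from a clustered sample | degrees are optimal when |
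|---|---|---|---|
| largest size | $\delta^{-2}\varepsilon^{-3}$ | $\delta^{-4}\varepsilon^{-2}$ | $\delta\le\sqrt\varepsilon$ |
| all sizes | $\delta^{-2}\varepsilon^{-4}$ | $\delta^{-4}\varepsilon^{-2}$ | $\delta\le\varepsilon$ |
| count within $\varepsilon k$ | $k^2\delta^{-2}\varepsilon^{-2}$ | $k^2\delta^{-4}$ | $\delta\le\varepsilon$ |
| exact count | $k^4\delta^{-2}$ | $k^2\delta^{-4}$ | $\delta\le1/k$ |

*Table 1: In each row the smaller bound is optimal up to polylogarithmic factors.*

Thus, when $\delta$ is well below $1/k$, counting the clusters exactly is cheaper than correcting one answer of the oracle.

The lower bounds use two random instances. In $\mathrm{One}(\rho)$, each item joins a single cluster independently with probability $\rho$, and all other items are singletons. In $\mathrm{Bal}(k)$, each item joins one of $k$ clusters uniformly and independently, and we put $\rho=1/k$. Let $\mathrm{Coins}(\mu)$ be the oracle whose answers are independent signs of mean $\mu$.

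**Theorem 3.** *There is a constant $c>0$ with the following property. Let $\rho\le\frac12$, $L=\log\frac1{\rho\delta}$ and $\delta\le c/L$. For any adaptive algorithm with $Q$ queries, the transcripts under the following oracles are within total variation distance $0.01$:*

*(a) $\mathrm{One}(\rho)$ and $\mathrm{Coins}(-\delta)$, if $Q\le c\min\Big\{\dfrac1{\delta^2\rho^3L},\dfrac1{\delta^4\rho^2L^2}\Big\}$;*

*(b) $\mathrm{Bal}(k)$ and $\mathrm{Coins}\big(\delta(\tfrac2k-1)\big)$, if $Q\le\dfrac{ck^2}{\delta^4L^3}$.*

Part (b) also shows why $\delta$ must be known. For $k\ge3$, $\mathrm{Bal}(k)$ with bias $\delta$ and $\mathrm{Bal}(2k)$ with bias $\delta\frac{k-2}{k-1}$ imitate the same coins. A relative uncertainty of about $1/k$ in $\delta$ therefore raises the cost of telling $k$ clusters from $2k$ from $\tilde O(k^2/\delta^2)$ to $\tilde\Omega(k^2/\delta^4)$.

### 1.2 Discussion of previous approaches and an overview of our proofs

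Our upper bounds adapt known ideas. The first combines degree estimates, as in [PZ21, HMP21], with the inverse-probability estimator of support size [CR14]. The second combines exhaustive search, as in [MS17], with the biased sets of [PZ21].

For a fixed set of queries, the usual route to Theorem 3 is a truncated second moment of the likelihood ratio, as in [AV14, BMNN16]. Adaptivity obstructs this in two ways. The monomials in the expansion of the likelihood ratio are no longer orthogonal. Also, the truncation must discard labelings in which the queries concentrate inside a cluster, and an adaptive algorithm is trying to make exactly that happen.

**Our approach.** We orient the queries online so that all out-degrees are $O(\sqrt Q)$. We discard a labeling once some item has too many out-neighbours in its own cluster.

We then follow the likelihood conditioned on every partial labeling at once, discounted by the within-cluster out-degrees of the labelled items. The discount pays for exactly those queries that are informative about these items. This shows that all posterior marginals of the surviving labelings remain bounded in terms of the prior (Section 3), so little mass is discarded. That is enough for part (a) (Section 4).

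Part (b) needs cancellation. Section 5 shows that the usual sum of squared coefficients still controls the likelihood ratio, provided $\delta^2$ is inflated by a logarithmic factor. The posterior bound lets us cut this sum off before it becomes large.

### 1.3 Towards the remaining sizes

We estimate $p_1,\dots,p_h$ with $\tilde O(\min\{h\delta^{-2}\varepsilon^{-3},\delta^{-4}\varepsilon^{-2}\})$ queries for every $h\le1/\varepsilon$. Theorem 1 shows that this is optimal at both ends of the range. We leave intermediate $h$ open, as well as the exact logarithmic factors and Theorem 2 for larger $\delta$. The degree algorithm runs in polynomial time, but the exhaustive search does not.

## 2 Two Subroutines

Items are sampled uniformly with replacement. Since $n$ is large, with probability $0.99$ no item is drawn twice. We may thus treat each sample as a new item that lies in $V_i$ with probability $p_i$. Let $p(v)$ be the relative size of the cluster of $v$, and let $C$ be a large constant.

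### 2.1 Counting clusters from degrees

Query $v$ against $D$ new items and let $\bar Y$ be the average answer. The *degree estimate* $\frac12+\frac{\bar Y}{2\delta}$ has mean $p(v)$. Put $\mathrm{cnt}(z)=|\{i:p_i\ge z\}|$.

> **Algorithm 1.** DegreeCount$(\varepsilon,t)$
> 1. Let $D=\lceil C\log(t/\varepsilon)/(\delta\varepsilon)^2\rceil$ and $J=\lceil\log(100/\varepsilon)\rceil$. Sample $t$ items.
> 2. For each sampled $v$, compute independent degree estimates $\hat p_v,p_{v,1},\dots,p_{v,J}$.
> 3. If $\hat p_v\ge\varepsilon/4$, set $W_v=\hat p_v^{-1}\sum_{j=0}^J\prod_{i=1}^j(1-p_{v,i}/\hat p_v)$.
> 4. Return the function $\widehat{\mathrm{cnt}}(z)=\frac1t\sum_{v:\hat p_v\ge z}W_v$, for $z\ge\varepsilon/4$.

The series in Step 3 corrects the bias of $1/\hat p_v$. The algorithm makes $\tilde O(t/(\delta\varepsilon)^2)$ queries when $t\le\mathrm{poly}(1/\varepsilon)$.

**Lemma 4.** *For each $z\ge\varepsilon/4$ there is a number $\mu\ge0$ with*
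$$\mathrm{cnt}(z+\tfrac\varepsilon{20})-\tfrac18\le\mu\le\mathrm{cnt}(z-\tfrac\varepsilon{20})+\tfrac18$$
*such that $|\widehat{\mathrm{cnt}}(z)-\mu|\le15\sqrt{\mu/(\varepsilon t)}$ with probability at least $3/4$.*

*Proof.* Call $v$ good if $|\hat p_v-p(v)|\le\varepsilon/20$. By Hoeffding's inequality, this fails with probability at most $\varepsilon/(100t)$. Dropping the other items therefore changes the output with probability at most $0.01$. Let $\mu$ be the expected output after they are dropped, and let
$$\nu=\mathbf E\big[\mathbf 1\{v\text{ good},\ \hat p_v\ge z\}/p(v)\big].$$
Each cluster contributes to $\nu$ the conditional probability of the indicated event. Hence
$$(1-\tfrac\varepsilon{100})\,\mathrm{cnt}(z+\tfrac\varepsilon{20})\le\nu\le\mathrm{cnt}(z-\tfrac\varepsilon{20})\le5/\varepsilon .$$

Condition on $p(v)$ and on a good value $\hat p_v\ge z$. The factors $1-p_{v,i}/\hat p_v$ are independent. Their mean $y=1-p(v)/\hat p_v$ satisfies $|y|\le\frac15$, and their $L^2$ norm is at most $\frac12$. So
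$$\mathbf EW_v=\frac{1-y^{J+1}}{p(v)},\qquad\mathbf EW_v^2\le\frac4{\hat p_v^2}\le\frac{20}{\varepsilon p(v)} .$$
Thus $|\mu-\nu|\le5^{-J}\nu\le0.05$, and the variance of the output is at most $21\mu/(\varepsilon t)$. Chebyshev's inequality finishes the proof. ∎

### 2.2 Finding a biased set in each large cluster

A set $A$ *accepts* an outside item if most answers between that item and $A$ are positive. Let $s=\lceil C\delta^{-2}\log\frac1{\varepsilon\delta}\rceil$. A set of $s$ items is *dense* if the average answer over its pairs is at least $0.9\delta$.

> **Algorithm 2.** Scan$(\varepsilon)$
> 1. Let $t=\lceil2s/\varepsilon\rceil$. Sample sets $T,T'$ of sizes $t,20t$, and query all pairs in $T\cup T'$.
> 2. While $T$ contains a dense set, take the first such set $A$ and do the following.
>    - Let $A'$ be the items of $T'$ accepted by $A$.
>    - Delete from $T$ the items accepted by $A'$.
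>    - Sample $\lceil C|A'|\log(1/\varepsilon)/(t\varepsilon^2)\rceil$ new items, and output the fraction accepted by $A$.

**Lemma 5.** *With probability $0.9$, Scan makes $\tilde O(\delta^{-4}\varepsilon^{-2})$ queries, and its outputs are $\pm\varepsilon$ estimates of the sizes of distinct clusters, including every cluster with $p_i\ge\varepsilon$.*

*Proof.* The following events hold together with probability $0.99$.

- On every $s$-subset of $T$, the average answer is within $0.1\delta$ of its mean given the clusters. This is Hoeffding's inequality with a union bound over $t^s$ sets.
- Every cluster with $p_i\ge\varepsilon$ has at least $s$ items in $T$. Every cluster with $p_i\ge\varepsilon/20$ has at least $10tp_i\ge s$ items in $T'$. Both follow from the Chernoff bound.
- No cluster with $p_i<\varepsilon/20$ has $j=\lceil0.9s\rceil$ items in $T$. This fails with probability at most $\binom tj(\varepsilon/20)^{j-1}\le(20/\varepsilon)3^{-j}$.

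Then every $s$-subset of $T$ inside one cluster is dense. Conversely, at least $90\%$ of the pairs of a dense set lie inside clusters. So $90\%$ of its items lie in one cluster $V_i$, and $p_i\ge\varepsilon/20$.

Consider the ideal run in which each round finds $A'=T'\cap V_i$ and deletes exactly $T\cap V_i$. It has $O(1/\varepsilon)$ rounds, treats distinct clusters, and treats all those with $p_i\ge\varepsilon$. Its sets $A,A'$ depend only on the clusters and on the answers inside $T$.

Each acceptance test in that run therefore errs with probability $e^{-\Omega(\delta^2s)}$. By a union bound, with probability $0.99$ no test errs and the actual run is the ideal one.

Each output then uses at least $10Cp_i\log(1/\varepsilon)/\varepsilon^2$ samples. By Bernstein's inequality, all outputs are accurate with probability $0.99$. The sets $A'$ are disjoint, so the number of queries is $O(t^2+s\log(1/\varepsilon)/\varepsilon^2)$. ∎

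We abort Scan if it exceeds this number of queries.

## 3 Bounding the Posterior of an Adaptive Algorithm

### 3.1 The likelihood ratio

We treat both parts of Theorem 3 together. Each item $v$ gets an independent label $x_v$, which equals each of $1,\dots,k$ with probability $\rho$ and equals $0$ otherwise. For a pair $e=uv$, put $X_e=\mathbf 1\{x_u=x_v\ne0\}$ and $\pi=\mathbf EX_e=k\rho^2$. We also fix a centering constant $a$.

- In part (a), $k=1$, $\pi=\rho^2$ and $a=0$.
- In part (b), $k=1/\rho$ and $\pi=a=\rho$.

Put $K_e=X_e-a$ and $\mu=\delta(2a-1)$. We write $\mathbf E_x$ for the average over labels with the transcript held fixed. All probabilities over transcripts refer to $\mathrm{Coins}(\mu)$.

Let $N=\lceil(\rho\delta)^{-5}\rceil\ge2Q$. We may assume that the algorithm is deterministic and asks exactly $Q$ distinct pairs $e_1,\dots,e_Q$. After renaming items in order of first appearance, all of them lie in $[N]$. Let $Y_t$ be the answer to $e_t$, and define
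$$\xi_t=\frac{2\delta Y_t}{1+\mu Y_t},\qquad\Lambda_t(x)=\prod_{j\le t}(1+\xi_jK_{e_j})\ge0 .$$
Given the past, $\xi_t$ has mean zero and $|\xi_t|\le\beta:=4\delta$. The likelihood ratio of the clustered instance to the coins is $\mathbf E_x\Lambda_Q$. So the distance in Theorem 3 is
$$\mathrm{TV}=\mathbf E\,(1-\mathbf E_x\Lambda_Q)_+ .\tag{1}$$

We use the parameters
$$q=4\log N,\qquad m=\Big\lfloor\frac1{2\cdot10^4\,q\beta^2}\Big\rfloor,\qquad\kappa=\frac1{2m},\qquad d=\kappa\pi^2Q .$$
Then $2^q=N^4$, $\kappa\ge10^4q\beta^2$ and $m=\Theta(1/(\delta^2L))$. Constants in $O(\cdot)$ will not depend on $c$. In both parts $\rho^2Q=O(cm^2)$. Taking $c$ small makes $N$ and $m/L$ as large as we wish.

### 3.2 Discarding overloaded labelings

When $e_t$ is asked, orient it as $u_t\to v_t$, where the current out-degree of $u_t$ is at most that of $v_t$. If an item reaches out-degree $\Delta$, its distinct out-neighbours have out-degrees at least $0,1,\dots,\Delta-1$. Hence $Q\ge\Delta(\Delta+1)/2$, and **all out-degrees are at most $\sqrt{2Q}$**.

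For a labeling $x$ and an item $w$ with $x_w\ne0$, define
$$\mathrm{out}_t(w)=\sum_{j\le t:\,u_j=w}X_{e_j},\qquad\mathrm{in}_t(w)=(\rho^2-\pi^2)\,|\{j\le t:v_j=w\}| .$$
The second quantity is zero in part (b). Let $\psi_t(x)=1$ if both quantities are less than $m$ for every such $w$, and let $\psi_t(x)=0$ otherwise. Then $\psi_t$ is non-increasing in $t$, and it is determined before $Y_t$ is seen.

A *partial labeling* is a map $\sigma:S\to\{1,\dots,k\}$ with $S\subseteq[N]$. We write $|\sigma|=|S|$. Let $\mathcal E_t$ be the event that
$$\mathbf E_x[\Lambda_j\psi_j\mid x_S=\sigma]\le2e^d\,6^{|\sigma|}\qquad\text{for all }j\le t\text{ and all }\sigma.\tag{2}$$

**Lemma 6 (posterior bound).** $\Pr[\mathcal E_Q]\ge1-4N^{-4}$.

*Proof.* Define the discounted likelihood
$$Z_t(\sigma)=\mathbf E_x\Big[\Lambda_t\psi_t\exp\Big(-\kappa\sum_{w\in S}\big(\mathrm{out}_t(w)+\mathrm{in}_t(w)\big)\Big)\ \Big|\ x_S=\sigma\Big].$$
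Where $\psi_t=1$, each item of $S$ contributes a discount factor in $[1/e,1]$.

Fix $\sigma$ and the past, and let the next query be $u\to v$. Write $Z=Z_{t-1}(\sigma)$. Let $b$ be the same expectation with the additional factor $X_{uv}$, so that $0\le b\le Z$. Norms below are over the next answer. The integrand is nonnegative, so replacing $\psi_t$ by $\psi_{t-1}$ or omitting a discount can only increase $Z_t(\sigma)$.

*Case 1: $u\in S$.* The new query brings the discount $e^{-\kappa X_{uv}}$. Hence $0\le Z_t(\sigma)\le A+\xi_tB$, where
$$A=Z-(1-e^{-\kappa})b,\qquad B=e^{-\kappa}b-aA .$$
We have $A^2\le ZA\le Z^2-\kappa bZ/2$ and $B^2\le bZ+a^2Z^2$. By the two-point inequality (Fact A.1),
$$\|Z_t(\sigma)\|_q^2\le A^2+q\beta^2B^2\le(1+q\beta^2a^2)Z^2\le e^{2\kappa\pi^2}Z^2 .$$

*Case 2: $u\notin S$.* Let $\omega$ be the conditional prior probability that $X_{uv}=1$. It equals $\rho$ if $v\in S$ and $\pi$ otherwise, so $a\le\omega$. Let $Z^+$ be the maximum of $Z_{t-1}(\sigma')$ over extensions $\sigma'$ of $\sigma$ to $S\cup\{u,v\}$. At most two items are added, so $b\le e^2\omega Z^+$. The definition of $\mathrm{in}_t$ gives
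$$0\le Z_t(\sigma)\le e^{-\kappa(\omega^2-\pi^2)}\big(Z+\xi_t(b-aZ)\big).$$
Put $Z^*=\max\{Z,Z^+/16\}$. Since $1+256e^4\le2\cdot10^4$, Fact A.1 yields
$$\|Z_t(\sigma)\|_q^2\le e^{-2\kappa(\omega^2-\pi^2)}\big(1+(1+256e^4)q\beta^2\omega^2\big)(Z^*)^2\le e^{2\kappa\pi^2}(Z^*)^2 .$$

Now set $R_t(\sigma)=e^{-\kappa\pi^2t}Z_t(\sigma)$. In both cases,
$$\mathbf E[R_t(\sigma)^q\mid\text{past}]\le R_{t-1}(\sigma)^q+16^{-q}\sum_{\sigma'}R_{t-1}(\sigma')^q,$$
where $\sigma'$ ranges over proper extensions of $\sigma$ to $S\cup\{u,v\}$. A given $\sigma'$ arises from at most three $\sigma$, and $|\sigma'|\le|\sigma|+2$. Therefore $\Phi_t=\sum_\sigma(2^{-|\sigma|}R_t(\sigma))^q$ satisfies
$$\mathbf E[\Phi_t\mid\text{past}]\le(1+3\cdot4^{-q})\Phi_{t-1},\qquad\Phi_0=(1+kN^{-4})^N\le2 .$$
By the maximal inequality for nonnegative supermartingales, $\max_t\Phi_t\le2^q$ with probability at least $1-4N^{-4}$. In that case $Z_t(\sigma)\le2e^d2^{|\sigma|}$ for all $t$ and $\sigma$. Removing the discount costs a factor $e^{|\sigma|}$, and $2e<6$. ∎

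Let $\eta_t=\mathbf E_x[\Lambda_{t-1}(\psi_{t-1}-\psi_t)]$ be the mass discarded at step $t$. Call the step *heavy* if $(\rho^2-\pi^2)$ times the in-degree of $v_t$ reaches $m$ for the first time. There are at most $\rho^2Q/m$ heavy steps in part (a), and none in part (b).

**Lemma 7.** *On $\mathcal E_{t-1}$, we have $\eta_t\le12e^{d-m}+12e^d\rho\cdot\mathbf 1\{t\text{ is heavy}\}$.*

*Proof.* A labeling can be discarded for two reasons. The first is that $u_t$ shares a nonzero label with $m$ of its out-neighbours. For a given set of $m$ out-neighbours, this has prior probability at most $\rho^m$. By (2), the total mass is at most
$$\binom{\lfloor\sqrt{2Q}\rfloor}m\rho^m\cdot2e^d6^{m+1}\le12e^d\Big(\frac{6e\rho\sqrt{2Q}}m\Big)^m\le12e^{d-m}.$$
The second is that the step is heavy and $x_{v_t}\ne0$. By (2), this has mass at most $12e^d\rho$. ∎

## 4 Hiding a Single Cluster

*Proof of Theorem 3(a).* Here $\rho^3Q/m=O(c)$, and hence $d=O(c)$. Telescoping gives
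$$\mathbf E_x[\Lambda_Q\psi_Q]=1-\sum_t\eta_t+\sum_t\xi_tb_t,\qquad b_t=\mathbf E_x[X_{e_t}\Lambda_{t-1}\psi_t].$$
On $\mathcal E_Q$, Lemma 7 gives
$$\sum_t\eta_t\le12e^d\big(Qe^{-m}+\rho^3Q/m\big)=O(c+1/N).$$
On $\mathcal E_{t-1}$, inequality (2) gives $b_t\le72e^d\rho^2$. So the martingale $\sum_t\mathbf 1_{\mathcal E_{t-1}}\xi_tb_t$ has variance $O(\beta^2\rho^4Q)=O(c)$.

Since $\Lambda_Q\ge\Lambda_Q\psi_Q$, formula (1) and Lemma 6 give $\mathrm{TV}=O(\sqrt c+1/N)\le0.01$. ∎

## 5 Hiding Balanced Instances

We now assume the hypothesis of part (b), so $d=\rho^2Q/(2m)=O(cm/L)$. This can be large, and the argument of Section 4 no longer suffices. Put
$$\ell=\Big\lfloor\frac m{2\ln N}\Big\rfloor,\qquad\zeta=N^{-\ell},\qquad\gamma=16q\beta^2\le\frac{8\cdot10^{-4}}m .$$
For small $c$, the integer $\ell$ is large and $d=O(c\ell)$. By Lemma 7,
$$2\eta_t\le\zeta N^{-2}\quad\text{on }\mathcal E_{t-1}.\tag{3}$$

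A *graph* $H$ is a set of pairs, and its vertices are the items that these pairs cover. Write $K^H=\prod_{e\in H}K_e$. Let $r(H)$ be the number of edges in a spanning forest of $H$. Since $|K_e|\le X_e+\rho$,
$$\mathbf E_x|K^H|\le\sum_{F\subseteq H}\rho^{r(F)+|H\setminus F|}\le2^{|H|}\rho^{r(H)}.\tag{4}$$
Also, $\mathbf E_xK^H=0$ if $H$ has a vertex of degree one, as is seen by averaging over its label. Define
$$\phi(H)=\begin{cases}\zeta&H=\emptyset,\\ \zeta+|\mathbf E_xK^H|&0<|H|<\ell,\\ 2e^d\,72^\ell\rho^{r(H)}&|H|=\ell,\end{cases}\qquad\quad\Sigma(G)=\sum_{H\subseteq G,\ |H|\le\ell}\gamma^{|H|}\phi(H)^2 .$$

### 5.1 From adaptive queries to a sum over subgraphs

Let $G_t=\{e_1,\dots,e_t\}$.

**Lemma 8.** *With probability $1-O(N^{-3})$, we have $|\mathbf E_x[\Lambda_Q\psi_Q]-1|\le2\sqrt{\Sigma(G_Q)}$.*

*Proof.* For $H$ disjoint from $G_t$ with $|H|\le\ell$, define
$$M_t(H)=\mathbf E_x[K^H\Lambda_t\psi_t]-\mathbf 1\{H=\emptyset\},\qquad w_t(H)^2=\sum_{F\subseteq G_t,\ |F|\le\ell-|H|}\gamma^{|F|}\phi(H\cup F)^2 .$$
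Let $R_t(H)=|M_t(H)|/w_t(H)$. Clearly $R_0(H)\le1$ when $|H|<\ell$. A graph with $\ell$ edges has at most $2\ell$ vertices, so (2) and (4) show that
$$R_t(H)\le1\quad\text{on }\mathcal E_t,\text{ whenever }|H|=\ell.\tag{5}$$

Fix a past in $\mathcal E_{t-1}$. Let $H$ be disjoint from $G_t$ with $|H|<\ell$, and put $H^+=H\cup\{e_t\}$. The definitions, together with $|K_e|\le1$, give
$$|M_t(H)-M_{t-1}(H)-\xi_tM_{t-1}(H^+)|\le2\eta_t,$$
$$w_t(H)^2=w_{t-1}(H)^2+\gamma\,w_{t-1}(H^+)^2 .$$
By Fact A.1 and the choice of $\gamma$,
$$\|M_{t-1}(H)+\xi_tM_{t-1}(H^+)\|_q^2\le R_{t-1}(H)^2w_{t-1}(H)^2+\Big(\frac{R_{t-1}(H^+)}4\Big)^2\gamma\,w_{t-1}(H^+)^2 .$$
Using (3) and $w_t(H)\ge\zeta$, we conclude that
$$\|R_t(H)\|_q\le(1+N^{-2})\max\{1,\ R_{t-1}(H),\ R_{t-1}(H^+)/4\}.$$
If $|H^+|=\ell$, then (5) lets us omit the last term.

Let $\Phi_t=\sum_H(2^{-|H|}R_t(H))^q$, summed over $H$ disjoint from $G_t$ with $|H|<\ell$. We have $\sum_H2^{-q|H|}\le(1+N^{-4})^{N^2}\le2$, and the map $H\mapsto H^+$ is injective. Hence $\Phi_0\le2$ and, on $\mathcal E_{t-1}$,
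$$\mathbf E[\Phi_t\mid\text{past}]\le(1+N^{-2})^q\big((1+2^{-q})\Phi_{t-1}+2\big).$$
The events $\mathcal E_t$ are decreasing and $Q\le N$, so induction gives $\mathbf E[\Phi_Q\mathbf 1_{\mathcal E_Q}]=O(N)$. By Markov's inequality and Lemma 6, $\Phi_Q\le2^q$ with probability $1-O(N^{-3})$. In that case $R_Q(\emptyset)\le2$, which is the claim. ∎

### 5.2 Bounding the sum

**Lemma 9.** *If $c$ is small enough, then $\Sigma(G)\le10^{-5}$ for every graph $G$ with $Q$ edges.*

*Proof.* There are at most $N^\ell$ subgraphs with fewer than $\ell$ edges, and $4\gamma\le1/m$. So (4) gives
$$\Sigma(G)\le2N^{-\ell}+2\Sigma_1+4e^{2d}\Sigma_2,$$
where
$$\Sigma_1=\sum_{\substack{H\subseteq G,\ 0<|H|<\ell\\ \text{minimum degree}\ \ge2}}m^{-|H|}\rho^{2r(H)},\qquad\Sigma_2=\sum_{H\subseteq G,\ |H|=\ell}(72^2\gamma)^\ell\rho^{2r(H)} .$$

*The sum $\Sigma_2$.* We have $2\cdot72^2\gamma\le9/m$. Each $H$ consists of a spanning forest with $r\le\ell$ edges, together with some of the at most $2r^2$ pairs of its vertices. Also $(1+9/m)^{2r^2}\le e^{9r/\ln N}\le2^r$. Therefore
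$$\Sigma_2\le2^{-\ell}\sum_r\binom Qr\Big(\frac{18\rho^2}m\Big)^r\le2^{-\ell}e^{36d}.$$
As $d=O(c\ell)$, we get $4e^{2d}\Sigma_2\le4\cdot2^{-\ell/2}$.

*The sum $\Sigma_1$.* Given $H$, form $H'$ from a spanning forest by adding one more edge of $H$ at each leaf. Then $H'$ has the same vertices as $H$ and has minimum degree at least two.

Every component has at least three vertices, so the forest has at most $r(H)$ leaves. Hence $|H'|\le2r(H)$ and $\rho^{2r(H)}\le\rho^{|H'|}$. Moreover, $H'$ has at most $|H'|\le\ell$ vertices. Summing over the possible sets $H\setminus H'$ thus contributes a factor of at most $(1+1/m)^{|H'|^2}\le2^{|H'|}$. With $\theta=2\rho/m$, we obtain
$$\Sigma_1\le\sum_{\substack{\emptyset\ne H'\subseteq G\\ \text{minimum degree}\ \ge2}}\theta^{|H'|}.$$

Let $g_v$ be independent variables equal to $2$ with probability $1/3$ and to $-1$ otherwise. Then $\mathbf Eg_v=0$, and $\mathbf Eg_v^j\ge1$ for all $j\ge2$. Expanding the product below and applying Fact A.2,
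$$1+\Sigma_1\le\mathbf E\prod_{uv\in G}(1+\theta g_ug_v)\le\mathbf E\exp\Big(\theta\sum_{uv\in G}g_ug_v\Big)\le1+O(\theta^2Q)=1+O(c).$$
All three contributions to $\Sigma(G)$ tend to zero with $c$. ∎

*Proof of Theorem 3(b).* By (1), Lemma 8 and Lemma 9, $\mathrm{TV}\le2\sqrt{10^{-5}}+O(N^{-3})\le0.01$. ∎

## 6 The Final Bounds

We first compare two balanced instances. Let $2\le k_1<k_2\le2k_1$, and suppose that the condition on $\delta$ in Theorem 3 holds for both. The means of the corresponding coins differ by at most $2\delta(k_2-k_1)/k_1^2$. So $Q$ coins have relative entropy $O(Q\delta^2(k_2-k_1)^2/k_1^4)$. By Pinsker's inequality and Theorem 3(b), distinguishing $\mathrm{Bal}(k_1)$ from $\mathrm{Bal}(k_2)$ with advantage $0.1$ needs
$$\tilde\Omega\Big(\min\Big\{\frac{k_1^4}{\delta^2(k_2-k_1)^2},\ \frac{k_1^2}{\delta^4}\Big\}\Big)\tag{6}$$
queries. Since $n$ is large, with probability $0.99$ the labelled clusters in each random instance have relative sizes within $1\%$ of $\rho$.

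*Proof of Theorem 1.* **Upper bounds.** Sort the outputs of Scan$(\varepsilon)$ and pad with zeros. Sorting does not increase the maximum error, so this gives the bound $\tilde O(\delta^{-4}\varepsilon^{-2})$.

To estimate $p_1,\dots,p_h$ from degrees, run DegreeCount$(\varepsilon,\lceil Ch/\varepsilon\rceil)$ independently $O(\log\frac1\varepsilon)$ times and take pointwise medians. With probability $0.9$, the error in Lemma 4 is then at most $\sqrt{\mu/(64h)}$ at every multiple $z\in(0,1]$ of $\varepsilon/4$. For $j\le h$, it follows that:

- if $z\le p_j-\varepsilon/20$, then $\mu\ge j-\frac18$ and $\widehat{\mathrm{cnt}}(z)\ge j-\frac14$;
- if $z>p_j+\varepsilon/20$, then $\mu\le j-\frac78$ and $\widehat{\mathrm{cnt}}(z)\le j-\frac34$.

Estimate $p_j$ by the largest grid point with $\widehat{\mathrm{cnt}}(z)\ge j-\frac12$, or by $0$ if there is none. The error is at most $\varepsilon$, and the cost is $\tilde O(h\delta^{-2}\varepsilon^{-3})$. Take $h=1$ for (a). Take $h=\lfloor1/\varepsilon\rfloor$ for (b), since all later sizes are below $\varepsilon$.

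**Lower bounds.** An estimate of $p_1$ distinguishes $\mathrm{One}(3\varepsilon)$ from the partition into singletons, whose oracle is $\mathrm{Coins}(-\delta)$. With $k_2=\lfloor1/(3\varepsilon)\rfloor$, an estimate of $p_{k_2}$ distinguishes $\mathrm{Bal}(k_2-1)$ from $\mathrm{Bal}(k_2)$. Theorem 3(a) and (6) prove the two bounds whenever their condition on $\delta$ holds.

Otherwise $1/\delta=O(\log\frac1{\varepsilon\delta})$, and it suffices to prove $\Omega(\varepsilon^{-2})$. As in [RS20], couple $\mathrm{One}(3\varepsilon)$ with the coins until the first query inside the cluster. Under the coins, the queries are independent of the labels, so such a query occurs with probability at most $9\varepsilon^2Q$. ∎

*Proof of Theorem 2.* For small $c_0$, the condition on $\delta$ in Theorem 3 holds in each use below.

**(a)** The number of outputs of Scan$(1/k)$ is the exact count. Alternatively, evaluate DegreeCount$(1/k,\lceil C/\varepsilon^2\rceil)$ at $z=1/(2k)$. By Lemma 4, its error is at most $\frac18+15\varepsilon k\sqrt{2/C}\le\varepsilon k$.

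For the lower bound, apply (6) with $k_1=\lfloor k/2\rfloor$ and $k_2=k_1+\lfloor2\varepsilon k\rfloor+1$. Both instances satisfy the promise with probability $0.99$, and $2\varepsilon k<k_2-k_1\le5\varepsilon k$.

**(b)** Let the given items be $u$ and $v$. For a random item $w$, the product of the answers to $uw$ and $vw$ has mean $\delta^2$ if $u,v$ share a cluster. Otherwise its mean is at most $\delta^2(1-4/k)$. So $O(k^2/\delta^4)$ samples suffice.

For the lower bound, let $k_1=\lfloor k/2\rfloor$ and $\mu=\delta(2/k_1-1)$. A correct algorithm distinguishes $\mathrm{Bal}(k_1)$ from $\mathrm{Bal}(k_1)$ conditioned on $x_u=x_v$ with advantage more than $0.1$. Let $Q$ be a small constant times the bound in Theorem 3(b). The first transcript is then within $0.01$ of $\mathrm{Coins}(\mu)$.

We simulate the second by cloning $u$, a device familiar from [BBH18]. Put $\lambda=(1+\delta^2)/2$, and take $\mathrm{Bal}(k_1)$ with bias $\delta/\lambda$ on the items other than $v$. Its answers are used as follows.

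- For a pair avoiding $u$ and $v$, return its answer with probability $\lambda$, and a fair sign otherwise.
- Answer $uw$ and $vw$ together. With probability $\lambda$, return two copies of the answer to $uw$. Otherwise return a fair sign and its negative.
- Answer $uv$ with an independent sign of mean $\delta$.

Given the labels, the two cloned answers have the correct means and their product has mean $\delta^2$. They are therefore independent, and the simulation is exact.

By Theorem 3(b), replacing the underlying oracle by its coins changes the transcript by at most $0.01$. The result differs from $\mathrm{Coins}(\mu)$ in only two ways: at the pair $uv$, and in that cloned answers have product mean $\delta^2$ in place of $\mu^2$. The relative entropy is $O(\delta^2+Q\delta^4/k^2)$, so this step also costs at most $0.01$. The two transcripts are thus within $0.03$ of each other, a contradiction. ∎

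## Appendix A: Preliminaries

**Fact A.1 (two-point inequality).** *If $\mathbf E\xi=0$, $|\xi|\le\beta$ and $q\ge2$, then $\|A+\xi B\|_q^2\le A^2+q\beta^2B^2$ for all real $A,B$.*

By convexity, the left side is largest when $\xi$ is uniform on $\{\pm\beta\}$. That case is Bonami's inequality [OD14, Chapter 9].

**Fact A.2.** *Let $g_v$ be independent, with mean zero and $|g_v|\le2$. Let $G$ be a graph with $Q$ edges, and put $T=\sum_{uv\in G}g_ug_v$. If $|\theta|\sqrt Q$ is below a small absolute constant, then $\mathbf Ee^{\theta T}\le1+O(\theta^2Q)$.*

The adjacency matrix of $G$ has operator and Frobenius norms at most $\sqrt{2Q}$. The Hanson–Wright inequality [RV13, Theorem 1.1] therefore gives $\Pr[|T|>y\sqrt Q]\le2e^{-\Omega(\min\{y,y^2\})}$. Since $\mathbf ET=0$, expanding the exponential gives the claim.
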